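\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amssymb,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Xvec}{\mathbf{X}}
\newcommand{\Yvec}{\mathbf{Y}}
\newcommand{\Pvec}{\mathbf{P}}
\newcommand{\rate}[1]{\overline{H}(\mathbf{#1})}
\newcommand{\dom}[1]{\mathcal{#1}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{The Existence of a Perfect Finite-Window Lumping of a Markov Chain Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call a function of finitely many consecutive states of a Markov chain a perfect lumping if the process it produces is iid and has the entropy rate of the chain. We prove that no algorithm decides, given a rational transition matrix, whether a perfect lumping of some window length exists. In particular, the necessary window length has no computable bound in terms of the number of states.

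The problem stays undecidable if the output is required to be any one fixed biased coin with rational bias. For the fair coin it is decidable, by a theorem of Marcus. The proof shows that a perfect lumping must translate isolated letters by integers that satisfy prescribed bilinear equations.
\end{abstract}

\begin{IEEEkeywords}
Bernoulli shift, lossless compression, Markov chain, $n$-gram model, sliding-block code, undecidability
\end{IEEEkeywords}

\section{Introduction}
A Markov source can be compressed by a very simple device: apply one fixed function to every sample. Geiger and Temmel~\cite{GT13,GT14} studied the functions that do so without lowering the entropy rate; see~\cite{GHT,Gsurvey} for later work. In~\cite{GT13} they rank such functions by the entropy of the output marginal and apply them to $n$-gram models. They also exhibit a six-state chain with the best possible outcome: nothing is lost and the output is iid, so no redundancy remains. We call such a lumping \emph{perfect}. Which chains have a perfect lumping, if the function may read any finite number of consecutive states?

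Ergodic theory knows this as the question of which Markov chains have a finite-to-one factor map onto a Bernoulli shift. If the window may have a random, unbounded length, then every irreducible aperiodic chain qualifies~\cite{KS}. For bounded windows and equiprobable output letters, a theorem of Marcus~\cite{Marcus} gives the answer. For general outputs, all R\'enyi entropy rates of input and output must agree~\cite{Tuncel,PT}. Marcus and Tuncel found further obstructions~\cite{MT91,MT93}. The strongest result we know is in their memoir~\cite{MT01}. It gives necessary and sufficient conditions for the existence of a \emph{right-closing} map onto a Bernoulli shift, that is, one for which the output and the past of the input determine the whole input. To our knowledge, the problem without this restriction has remained open. Background on functions of Markov chains from this viewpoint can be found in~\cite{BP}.

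We show that the unrestricted problem has no effective solution. It is as hard as the halting problem, already when the output is a coin that shows heads with probability $1/3$.

Section~\ref{sec:main} recalls a combinatorial description of perfect lumpings and states the theorem. Section~\ref{sec:constr} assigns a Markov chain to every partially specified matrix and relates perfect lumpings of the chain to completions of low rank. This yields a reduction from Hilbert's tenth problem. Section~\ref{sec:toy} shows the mechanism in the smallest case. The longer proofs are in the Appendix.

\section{Preliminaries \& Notation}
Let $\Xvec$ be a stationary, irreducible, aperiodic Markov chain with finite state space $\dom{X}$ and transition matrix $\Pvec$. We write $H$ for entropy and $\overline{H}$ for entropy rate. A \emph{lumping with window $n$} is a function $g\colon\dom{X}^n\to\dom{Y}$. It produces the process $Y_l:=g(X_{l-n+1},\dots,X_l)$, and it is a lumping of the $n$-gram chain in the sense of~\cite{GT13}. Output letters of probability zero are discarded.

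\begin{definition}[Perfect Lumping]
A lumping is \emph{perfect} iff
\begin{equation}
H(Y_0)=\rate{Y}=\rate{X}.
\end{equation}
Its \emph{marginal} is the distribution of $Y_0$.
\end{definition}

The first equality says that $\Yvec$ is iid, and the second that information is preserved.

The realizable bi-infinite trajectories of $\Xvec$ form an irreducible shift of finite type (SFT), with shift map $\sigma$. Up to a delay, which is immaterial here, lumpings are the sliding-block codes $\phi$ on this SFT. We call them \emph{codes} for short. A \emph{diamond} of $\phi$ is a pair of distinct points that differ in finitely many places and have the same image. We use three standard facts about an irreducible SFT.
\begin{itemize}
\item[(F1)] A code has no diamond iff it is finite-to-one. Its image then has the same topological entropy as its domain~\cite[Thm.~8.1.16]{LM}.
\item[(F2)] Every proper subshift has strictly smaller topological entropy~\cite[Cor.~4.4.9]{LM}.
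\item[(F3)] If a function $f$ of finitely many coordinates sums to zero over every periodic orbit, then $f=b\circ\sigma-b$ for a function $b$ of finitely many coordinates. If $f$ is integer-valued, $b$ can be chosen so as well.
\end{itemize}
For (F3), regard $f$ as a function on the edges of a higher block graph and sum it along paths from a base vertex.

For real $\tau$, let $\beta(\tau)$ be the spectral radius of the matrix obtained by raising the positive entries of $\Pvec$ to the power $\tau$.

\section{Previous Results \& Main Theorem}\label{sec:main}
The following criterion is essentially known. It combines the entropy criterion of~\cite{GT14} with invariants from~\cite{Tuncel,PT}.

\begin{prop}[Cycles \& Diamonds]\label{prop:crit}
Let $q$ be a positive probability vector on $\dom{Y}$. A code $\phi$ is perfect with marginal $q$ iff it has no diamond and every trajectory $x$ of any period $n$ satisfies
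\begin{equation}\label{eq:cycle}
\prod_{l=1}^{n}P_{x_{l-1},x_l}=\prod_{l=1}^{n}q_{\phi(x)_l}.
\end{equation}
In that case $\beta(\tau)=\sum_a q_a^\tau$ for all real $\tau$.
\end{prop}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

For rational $\Pvec$, a given lumping can therefore be tested. One computes its marginal, checks~\eqref{eq:cycle} on the simple cycles of the $n$-gram graph, and searches the product of this graph with itself for a diamond. For a fixed window there are finitely many lumpings up to renaming the output. Hence the chains that have a perfect lumping form a recursively enumerable set.

We say that a positive probability vector $q=(q_0,\dots,q_{M-1})$, $M\ge2$, has \emph{independent ratios} if $\prod_{a\ge1}(q_a/q_0)^{n_a}=1$ with integers $n_a$ forces all $n_a=0$. Every biased coin has independent ratios. So does every vector proportional to $(1,p_1,\dots,p_{M-1})$ with distinct primes $p_a$.

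\begin{thm}[Undecidability]\label{thm:main}
Fix a rational probability vector $q$ with independent ratios. From a finite system of polynomial equations with integer coefficients one can compute an irreducible, aperiodic Markov chain with rational transition probabilities and entropy rate $H(q)$, such that the following are equivalent:
\begin{enumerate}
\item the system has an integer solution;
\item the chain has a perfect lumping with marginal $q$;
\item the chain has a perfect lumping.
\end{enumerate}
Consequently, properties 2) and 3) of rational Markov chains are undecidable. Both are complete among recursively enumerable problems.
\end{thm}

The proof is given at the end of Section~\ref{sec:constr}.

\begin{cor}\label{cor:window}
There is no computable function $f$ such that every rational $N$-state chain with a perfect lumping has one with window at most $f(N)$.
\end{cor}
\begin{IEEEproof}
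Otherwise, testing all lumpings with window at most $f(N)$ would decide 3).
\end{IEEEproof}

\begin{cor}
For $q$ as in Theorem~\ref{thm:main}, it is undecidable whether the iid process with marginal $q$ is the image of a given rational Markov chain under some sliding-block code.
\end{cor}
\begin{IEEEproof}
The chains of Theorem~\ref{thm:main} have entropy rate $H(q)$, so every such code is perfect.
\end{IEEEproof}

\begin{cor}[Coins]
Fix a rational $\theta\in(0,1)$. Whether a rational Markov chain has a perfect lumping with marginal $(1-\theta,\theta)$ is decidable iff $\theta=1/2$.
\end{cor}
\begin{IEEEproof}
For $\theta\ne1/2$ apply Theorem~\ref{thm:main}. For $\theta=1/2$, Proposition~\ref{prop:crit} requires every cycle of length $n$ to have probability $2^{-n}$, which can be checked on simple cycles. If this holds, then by (F3) all realizable words of length $n$ have probability within a constant factor of $2^{-n}$. The topological entropy is thus $\log2$. By~\cite{Marcus}, every irreducible SFT of entropy $\log 2$ has a finite-to-one code onto $\{0,1\}^{\ZZ}$. This code is perfect by Proposition~\ref{prop:crit}.
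\end{IEEEproof}

\section{A Markov Chain for Matrix Completion}\label{sec:constr}
A \emph{partial matrix} $c$ consists of a set $\Omega\subseteq\{1,\dots,k\}^2$ that meets every row and every column, and of entries $c_{vw}\in\{0,1\}$ for $(v,w)\in\Omega$. A \emph{completion} is a $k\times k$ matrix that agrees with $c$ on $\Omega$.

The chain associated with $c$ will be a slightly altered coin-tossing process, annotated with information about the \emph{gaps}, that is, the distances between successive ones. Put $m:=10$. A gap $d\ge1$ has \emph{address} $(v,i)\in\{1,\dots,k\}\times\{0,1\}$ if
\begin{equation}
d\equiv 2v-1+i \pmod{2k}.
\end{equation}

Table~\ref{tab:nodes} lists \emph{nodes} in six layers, each with a set of admitted gaps. The \emph{arcs} between nodes are those occurring in
\begin{align*}
&(v,i)\to(v,i)\to(v,s,t)\\
&\qquad\to(w,s,t)\to(w,j)\to(w,j),&&(v,w)\in\Omega,\\
&(v,i)\to(v,i)\to[v,i,w,j]\\
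&\qquad\to[v,i,w,j]\to(w,j)\to(w,j),&&(v,w)\notin\Omega,
\end{align*}
read from layer 1 to layer 6, together with all arcs from layer 6 to layer 1. There are no parallel arcs. Arcs leaving layers $1,\dots,6$ are said to be of kind $L,A,B,C,R,S$, respectively. Arcs of kind $S$ are \emph{separators}. The graph of nodes is strongly connected.

\begin{table}
\caption{Nodes, for $1\le v,w\le k$, $i,j\in\{0,1\}$, $s,t\in\ZZ_m$}
\label{tab:nodes}
\centering
\begin{tabular}{c|l|l}
Layer & Node & Admitted gaps\\
\hline
1 & $(v,i)$ & address $(v,i)$\\
2 & $(v,i)$ & all\\
3 & $(v,s,t)$ & $\equiv s \pmod m$\\
3 & $[v,i,w,j]$, $(v,w)\notin\Omega$ & all\\
4 & $(w,s,t)$ & $\equiv t \pmod m$\\
4 & $[v,i,w,j]$, $(v,w)\notin\Omega$ & all\\
5 & $(w,j)$ & all\\
6 & $(w,j)$ & address $(w,j)$
\end{tabular}
\end{table}

Every node admits one residue class $e$ modulo some $p\in\{1,m,2k\}$. Replace the node by a directed cycle on $\ZZ_p$ whose edges are labelled $0$. Arcs become edges labelled $1$, which enter the cycle at vertex $1$ and leave it at vertex $e$. In the resulting graph, each sequence of gaps $(d_1,\dots,d_6)$ is produced by exactly one path from layer 1 to layer 6.

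We now alter the number of paths. Suppose that three immediately consecutive edges, of kinds $A,B,C$, lead from $(v,i)$ to $(w,j)$, where $(v,w)\in\Omega$ and $c_{vw}=1$. Call this triple \emph{critical} if the gaps $d_2$ before it and $d_5$ after it, which may be infinite, satisfy
\begin{equation}
d_2+i\ge2,\qquad d_5+j\ge2.
\end{equation}

\begin{definition}[The Shifts $\dom{Z}_c$ and $\dom{Z}_{c,q}$]
The shift $\dom{Z}_c$ consists of the bi-infinite paths in which no critical triple has $i=j$, and in which each critical triple with $i\ne j$ carries a free bit on its middle edge. The shift $\dom{Z}_{c,q}$ arises by also attaching a free \emph{letter} from $\{1,\dots,M-1\}$ to each $1$-edge, and the letter $0$ to each $0$-edge.
\end{definition}

Both shifts are defined by conditions on five consecutive symbols. Take as states the words of length five of $\dom{Z}_{c,q}$. If state $x'$ can follow state $x$, let $Q_{x,x'}:=q_a$, where $a$ is the last letter of $x'$. Let all other entries of $Q$ be zero.

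\begin{prop}[The Chain $\Xvec_{c,q}$]\label{prop:chain}
Let $q$ be positive and rational. Then $Q$ is irreducible and aperiodic, and there is a positive rational vector $h$ with $Qh=h$. The chain $\Xvec_{c,q}$ with transition probabilities $Q_{x,x'}h_{x'}/h_x$ has $\beta(\tau)=\sum_aq_a^\tau$ and entropy rate $H(q)$. The SFT $\dom{Z}_c$ is irreducible and has topological entropy $\log2$.
\end{prop}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

The probability of a cycle of $\Xvec_{c,q}$ is the product of $q$ over its letters. The next two propositions are the core of the paper. The numbers in them are $(m-1)^2=81$, $m^2=100$ and $4m^2=400$.

\begin{prop}[From Completions to Lumpings]\label{prop:suff}
Suppose that there are $\xi_v,\eta_w\in\ZZ^{81}$ with $\langle\xi_v,\eta_w\rangle=c_{vw}$ for all $(v,w)\in\Omega$. Then $\Xvec_{c,q}$ has a perfect lumping with marginal $q$.
\end{prop}
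\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{prop}[From Lumpings to Completions]\label{prop:nec}
If $q$ has independent ratios and $\Xvec_{c,q}$ has a perfect lumping, then $c$ has a completion of rank at most $100$ with entries in $\frac1{400}\ZZ$.
\end{prop}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

It remains to bridge the difference between these two conditions. Rank-three completion is a known source of hard problems~\cite{Peeters}, and Shitov~\cite{Shitov} uses it to encode polynomial equations. We need a version that tolerates denominators and a larger rank.

\begin{prop}[Equations as Partial Matrices]\label{prop:h10}
From a finite system of polynomial equations over $\ZZ$ one can compute a partial matrix $c$ with the following properties. If the system has an integer solution, then $c$ satisfies the hypothesis of Proposition~\ref{prop:suff}. If $c$ has a completion of rank at most $100$ with entries in $\frac1{400}\ZZ$, then the system has an integer solution.
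\end{prop}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take $c$ from Proposition~\ref{prop:h10} and form $\Xvec_{c,q}$. All steps are effective. Propositions~\ref{prop:h10} and~\ref{prop:suff} give 1)$\Rightarrow$2), and 2)$\Rightarrow$3) is trivial. Propositions~\ref{prop:nec} and~\ref{prop:h10} give 3)$\Rightarrow$1). Solvability of polynomial equations in integers is complete among recursively enumerable problems, by the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Mat}. Properties 2) and 3) are recursively enumerable by the test following Proposition~\ref{prop:crit}.
\end{IEEEproof}

\section{A Toy Example}\label{sec:toy}
Let $k=1$ and $c_{11}=1$, and consider three ones of kinds $A,B,C$ far from all others. If $i=j$, the pair of gaps $(d_3,d_4)=(1,1)$ is missing. If $i\neq j$, it occurs twice. A code cannot repair this by flipping $i$ or $j$, because these bits are stored in the positions of distant ones.

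Instead, the code slides the ones of kinds $A$ and $C$ by multiples of $m$, depending on the class $(s,t)$ of $(d_3,d_4)$ modulo $m$. Take $i=j=0$. The code shortens $d_3$ by $m$ in class $(1,1)$ and lengthens it in class $(0,1)$. It shortens $d_4$ by $m$ in class $(1,1)$ and lengthens it in class $(1,0)$. Near the origin, the surplus of one class is passed to the other. A large box $\{1,\dots,mn\}^2$ then receives
\begin{equation}
(n+1)^2+(n-1)n+n(n-1)=3n^2+1
\end{equation}
pairs from these three classes, instead of $3n^2$. The additional pair makes up for the missing one. Flipping $i$ or $j$ reverses one of the two motions and changes the sign of the surplus. In general the surplus is an inner product of two displacement vectors.

Only limited rank is available in this way. For a biased coin $q$ and the fully specified $k\times k$ identity matrix $c$, the chain $\Xvec_{c,q}$ has a perfect lumping if $k\le81$ and has none if $k\ge101$. All these chains have the same function $\beta$.

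\section{Conclusion}
No algorithm recognizes the rational Markov chains whose redundancy can be removed completely, and without loss, by a function of a finite window. Thus no effective criterion extends the known results on equiprobable outputs and right-closing maps to all lumpings. Among rational coins, the fair one is the only decidable target.

The theorem concerns exact optimality and unrestricted windows. It makes no claim about approximately perfect lumpings, or about the zero-delay decodable lumpings of~\cite{GT13}. We have not classified the non-uniform marginals with dependent ratios.

\appendix

\subsection{Proof of Proposition~\ref{prop:crit}}
Passing to the $n$-gram chain, we may assume that $\phi$ applies a function $g$ to single states. On the edges of the transition graph put
\[
f(x,x'):=\log q_{g(x')}-\log P_{x,x'}.
\]
Condition~\eqref{eq:cycle} says that $f$ sums to zero on every cycle.

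Let $\phi$ be perfect with marginal $q$. A word is at most as probable as its image. Applying this to high powers of a cycle shows that all cycle sums of $f$ are non-negative. The stationary mean of $f$ is $\rate{X}-H(q)=0$. The stationary edge distribution is a strictly positive circulation, so it is a positive combination of cycles that includes any prescribed cycle. Hence every cycle sum vanishes.

By (F3), the probability of a realizable word is now within a constant factor of the probability of its image. Every output word thus has at least one and at most a bounded number of realizable preimages. So $\phi$ is finite-to-one and has no diamond. Summing the $\tau$th powers of the probabilities of words of length $n$, and comparing growth rates, gives $\beta(\tau)=\sum_aq_a^\tau$.

Conversely, if there is no diamond, then $X_1$, $X_n$ and $Y_1,\dots,Y_n$ determine $X_1,\dots,X_n$. Hence $\rate{Y}=\rate{X}$. If also~\eqref{eq:cycle} holds, then $f$ has mean zero, and
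\[
\rate{X}=-\mathbb{E}\log q_{Y_0}\ge H(Y_0)\ge\rate{Y}=\rate{X}.
\]
Equality throughout means that $\phi$ is perfect with marginal $q$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:chain}}
A \emph{round} is the part of a point of $\dom{Z}_c$ between two consecutive separators. Any two rounds can be joined by a unique separator.

Every word of $\dom{Z}_c$ extends, by boundedly many symbols, to a concatenation of rounds. Indeed, on each side follow a point containing the word until a $0$-edge or a separator is met. After a $0$-edge, complete the round with bounded gaps of size at least two; this creates no critical triple. It follows that $\dom{Z}_c$ and $\dom{Z}_{c,q}$ are irreducible. They are aperiodic because layer 2 contains loops.

We use the letters $S<L<A<B<C<R<S'$ also for the positions of the ones of a round and of its two separators. If $L-S$ has address $(v,i)$ and $S'-R$ has address $(w,j)$, put
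\[
L_0:=L-i,\qquad R_0:=R+j.
\]
Call $(S,L_0,R_0,S')$ the \emph{frame}. It determines $v$ and $w$. The \emph{configurations} of the frame are the tuples $(i,j,A,B,C)$ with
\begin{equation}
L_0+i<A<B<C<R_0-j.
\end{equation}
Every placement of five ones between $S$ and $S'$ is a configuration of exactly one frame.

A configuration is critical iff $(v,w)\in\Omega$, $c_{vw}=1$, $C=A+2$, $A>L_0+1$ and $C<R_0-1$. This condition does not involve $i$ or $j$. A critical configuration corresponds to $1-(-1)^{i+j}$ rounds, and any other configuration to one round. Summing over $i,j$ shows that \emph{each frame has as many rounds as configurations}.

Give a word of $\dom{Z}_{c,q}$ the weight $\prod q_a^\tau$, the product running over its letters. By the preceding paragraph, the concatenations of rounds of length $n$, each round followed by a separator, have the same total weight as the words in $\{0,\dots,M-1\}^n$ that end in a non-zero letter and contain a multiple of six non-zero letters. Here the target of the last separator is disregarded. Divided by $(\sum_aq_a^\tau)^n$, this weight is the probability of that event for iid letters with law proportional to $q^\tau$. It therefore has a positive limit.

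By the extension property, the total weight of all words of length $n$ grows at the rate $\sum_aq_a^\tau$ as well. For $\tau=1$, we find that the rational matrix $Q$ has spectral radius one, which gives $h$. Conjugation by a diagonal matrix preserves spectral radii, so $\beta(\tau)=\sum_aq_a^\tau$. The entropy rate of a Markov chain, in nats, is $-\beta'(1)$, and here this equals $H(q)$. The case $M=2$, $\tau=0$ gives the topological entropy of $\dom{Z}_c$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:suff}}
Index the coordinates of $\ZZ^{81}$ by pairs $(s,t)$ of non-zero residues modulo $m$. Extend $\xi_v$ and $\eta_w$ to arrays $D_v$ and $E_w$ on $\ZZ_m^2$ by
\begin{align*}
D_v(s,0)&:=0, & D_v(0,t)&:=-\textstyle\sum_{s\ne0}D_v(s,t),\\
E_w(0,t)&:=0, & E_w(s,0)&:=-\textstyle\sum_{t\ne0}E_w(s,t).
\end{align*}
Each array sums to zero, and for $(v,w)\in\Omega$,
\begin{equation}\label{eq:pairing}
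\sum_{s,t}D_v(s,t)E_w(s,t)=c_{vw}.
\end{equation}
Fix a multiple $r$ of $m$ that is at least $m(2+\|D_v\|_1)$ and $m(2+\|E_w\|_1)$ for all $v,w$.

In each frame we construct a bijection from rounds to configurations. It will be \emph{local}: each one is displaced by a bounded amount, which is determined by a bounded window around that one. The bounds and the rule will not depend on the frame. If $(v,w)\notin\Omega$, we move nothing. Each of the arcs $A,B,C$ shows whether this is the case. From now on let $(v,w)\in\Omega$.

\emph{Step 1: two moves.} Fix $L_0$, $B$ and a parameter $t\in\ZZ_m$. We define a permutation of the pairs $(i,A)$ with $L_0+i<A<B$, called the \emph{left move}. It uses conveyor belts, a device known from automorphisms of shifts~\cite{KR,Salo}.

If $B-L_0\le r$, the move is the identity. Otherwise, let lane $(i,s)$ be the non-empty set of pairs $(i,A)$ with $B-A\equiv s\pmod m$. For $s\ne0$, let $\rho_s$ be the cyclic permutation that runs through
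\begin{itemize}
\item lane $(0,s)$ with $A$ increasing, then
\item lane $(0,0)$ with $A$ decreasing, then
\item lane $(1,0)$ with $A$ increasing, then
\item lane $(1,s)$ with $A$ decreasing,
\end{itemize}
and fixes all other lanes. One application of $\rho_s^{\pm1}$ changes $A$ by at most $m$. It changes the residue of $B-A$ only if $B-A\le m$, and it changes $i$ only if $A-L_0\le m+1$. The left move is
\[
\rho_1^{D_v(1,t)}\circ\dots\circ\rho_{m-1}^{D_v(m-1,t)}.
\]
With $s$ denoting the residue of $B-A$, the choice of $r$ gives:
\begin{itemize}
\item[(M1)] The move changes $A$ by at most $r$.
\item[(M2)] If $B-A>r$, it preserves $s$. If $A-L_0>r$, it preserves $i$. If both hold, it decreases $B-A$ by $(-1)^imD_v(s,t)$.
\item[(M3)] The changes of $i$ and $A$ depend only on $v,i,s,t$, on $\min(A-L_0,r+1)$ and on $\min(B-A,r+1)$.
\end{itemize}
The \emph{right move} is the mirror image. It permutes the pairs $(j,C)$ and has parameter $s$. Away from both ends it decreases $C-B$ by $(-1)^jmE_w(s,t)$, where $t$ is the residue of $C-B$.

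Let $\psi$ apply both moves to a configuration, with $s\equiv B-A$ and $t\equiv C-B$ taken before moving. We also apply $\psi$ to rounds, ignoring the free bit.

\emph{Step 2: long configurations.} Call a configuration \emph{short} if $B-A\le2r$ and $C-B\le2r$. We claim that every other configuration has exactly one preimage under $\psi$.

Suppose that the target configuration has $B-A>2r$. By (M1) and (M2), any preimage has the same residue $s$. Inverting the right move with this parameter determines $(j,C)$ and hence $t$. Inverting the left move with parameter $t$ then determines $(i,A)$. By (M1) and (M2) again, this candidate does have residue $s$, so it is a preimage. The case $C-B>2r$ is symmetric.

Let $\dom{H}$ be the set of short configurations of the frame, and let $\dom{F}$ be the set of rounds with short image. Critical configurations have short images. So $\psi$ maps the rounds outside $\dom{F}$ bijectively onto the configurations outside $\dom{H}$. The frame has as many rounds as configurations, hence $|\dom{F}|=|\dom{H}|$. Rounds in $\dom{F}$ have $d_3,d_4\le3r$.

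\emph{Step 3: counting.} Divide $\dom{F}$ and $\dom{H}$ into \emph{slices} according to $(i,j,B)$, where $L_0<B<R_0$. A slice is \emph{inner} if $B-L_0>4r$ and $R_0-B>4r$. An inner slice of $\dom{H}$ has $4r^2$ elements.

Consider an inner slice of $\dom{F}$ and fix $(s,t)$. By (M1) and (M2), a gap $d_3\equiv s$ is mapped to a gap of at most $2r$ iff $d_3\le2r+(-1)^imD_v(s,t)$. The analogous statement holds for $d_4$. The number of configurations with the given $(i,j,B)$ and with short image is therefore
\begin{multline}
\sum_{s,t}\Big(\frac{2r}m+(-1)^iD_v(s,t)\Big)\Big(\frac{2r}m+(-1)^jE_w(s,t)\Big)\\
=4r^2+(-1)^{i+j}c_{vw},
\end{multline}
by~\eqref{eq:pairing}. The configuration with $d_3=d_4=1$ corresponds to $1-(-1)^{i+j}c_{vw}$ rounds. So every inner slice of $\dom{F}$ also has $4r^2$ elements.

\emph{Step 4: short configurations.} Order the slices as follows:
\begin{itemize}
\item $(i,j)=(0,0)$ with $B$ increasing, then
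\item $(i,j)=(0,1)$ with $B$ decreasing, then
\item $(i,j)=(1,1)$ with $B$ increasing, then
\item $(i,j)=(1,0)$ with $B$ decreasing.
\end{itemize}
Along this list $B$ changes by at most one per step, $i$ changes only next to $L_0$, and $j$ changes only next to $R_0$. Order each slice lexicographically by $d_3$, $d_4$ and the free bit. On $\dom{F}$, replace $\psi$ by the order-preserving bijection $\dom{F}\to\dom{H}$.

Assume first that $R_0-L_0>8r$. By (M3), the contents of a slice, relative to $B$, depend only on $v,w,i,j$ and on the distances $B-L_0$ and $R_0-B$ truncated at $4r+1$. Define the \emph{offset} of a slice as the number of elements of $\dom{F}$ in earlier slices minus the number of elements of $\dom{H}$ in earlier slices. By Step 3, inner slices contribute nothing to it. The other slices, at most $32r$ in number, do not depend on the width of the frame. Hence the offset is bounded and depends on the same data as the contents.

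Inner slices are non-empty, so each round in $\dom{F}$ is matched to a configuration a bounded number of slices away. Its displacements are determined by its rank in its slice, the offset, and the contents of the nearby slices. They are therefore bounded functions of
\begin{equation}\label{eq:data}
\begin{gathered}
v,\ w,\ i,\ j,\ d_3,\ d_4,\ \text{the free bit},\\
\min(B-L_0,r'),\ \min(R_0-B,r'),
\end{gathered}
\end{equation}
for a constant $r'>8r$. Moreover, $L$ moves only if it is within bounded distance of $B$, and likewise $R$. These statements also hold if $R_0-L_0\le8r$, since then~\eqref{eq:data} describes everything between $L_0$ and $R_0$.

\emph{Step 5: the code.} A bounded window around any of $A,B,C$ shows whether $d_3,d_4\le3r$. If so, a larger bounded window shows the data~\eqref{eq:data}. These decide membership in $\dom{F}$ and determine all displacements. If not, the round lies outside $\dom{F}$. Then $B$ stays, and $A$ moves according to (M3), its arc displaying $v,i,s,t$. The same holds for $C$. Finally, $L$ moves only if $A$ is within bounded distance, and its displacement is then determined by the same data as that of $A$. The same holds for $R$ and $C$. The bijection is thus local.

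Let each one carry its letter to its new position, and output $0$ elsewhere. Every word occurs in a bi-infinite concatenation of rounds, so this rule defines a code $\phi$ on all of $\dom{Z}_{c,q}$. It preserves the letter counts of periodic points, which gives~\eqref{eq:cycle}.

If $\phi$ had a diamond, we could change the common tails so that both points are concatenations of rounds. Far to the left they have the same separators. Separators do not move and are every sixth non-zero letter of the image, so all separators coincide. By bijectivity, so do the rounds and their letters. This contradiction and Proposition~\ref{prop:crit} complete the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:nec}}
Let $\phi$ be perfect with marginal $q'$. Propositions~\ref{prop:crit} and~\ref{prop:chain} give $\sum_a(q'_a)^\tau=\sum_aq_a^\tau$ for all $\tau$. Distinct exponentials are linearly independent, so $q'=q$ after renaming the output letters. By~\eqref{eq:cycle} and the independence of the ratios, $\phi$ preserves the letter counts of periodic points.

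Restrict $\phi$ to the points that use only the letters $0$ and $1$. They form a copy of $\dom{Z}_c$, in which periodic points are dense. We obtain a code $\phi\colon\dom{Z}_c\to\{0,1\}^{\ZZ}$ without diamonds. By (F3), there is an integer-valued function $b$ with
\begin{equation}\label{eq:cob}
\phi(x)_0-\lambda(x_0)=b(\sigma x)-b(x),
\end{equation}
where $\lambda$ is the edge label. Choose $r\ge5$ such that $\phi(x)_0$ and $b(x)$ depend only on $x_{-r},\dots,x_r$.

\emph{Step 1: isolated ones are translated.} A point that circles forever in a node $\nu$ is mapped to the zero sequence. By~\eqref{eq:cob}, $b$ has a constant value $b(\nu)$ on its orbit.

For an arc $e\colon\nu\to\nu'$, let $x^e$ be the point whose only one is $e$, at time zero. Its image has $1+b(\nu')-b(\nu)$ ones. This number is positive, since otherwise all shifts of $x^e$ would have the same image, contradicting (F1). Thus $b(\nu')\ge b(\nu)$ for every arc. By strong connectivity all $b(\nu)$ are equal, and we normalize them to zero. Then $\phi(x^e)$ has exactly one one. Denote its position by $\delta(e)\in\ZZ$.

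A \emph{cluster} is a maximal set of successive ones with gaps at most $4r$. The ones of $\phi(x)$ lie within distance $r$ of the ones of $x$. By~\eqref{eq:cob}, a finite cluster produces as many ones as it contains. The images of different clusters occur in the order of the clusters.

\emph{Step 2: a bijection on triples.} For addresses $u,u'$, let $\dom{Z}(u,u')$ be the set of points with exactly three ones that start in the loop at node $u$ of layer 2 and end in the loop at node $u'$ of layer 5. We claim that $\phi$ maps $\dom{Z}(u,u')$ bijectively onto the binary sequences with exactly three ones. It is injective because there is no diamond.

To prove surjectivity, let $\dom{T}$ be the SFT of pairs $(y,a)\in\{0,1\}^{\ZZ}\times\ZZ_6^{\ZZ}$ with $a_{n+1}=a_n+y_n$. It is irreducible and has entropy $\log2$. Let $\ell(x)$ be the layer in which the edge $x_0$ starts. By~\eqref{eq:cob},
\[
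y:=\phi(x),\qquad a_n:=(\ell+b)(\sigma^nx)\bmod6
\]
defines a code $\dom{Z}_c\to\dom{T}$ without diamonds. By Proposition~\ref{prop:chain}, (F1) and (F2), it is onto.

Take $(y,a)\in\dom{T}$ with $a_n=5$ far to the left and with nine ones. Let the middle three form any prescribed triple, and let the six gaps not inside this triple exceed $100r$. Let $x$ be a preimage. Since $b$ is bounded, $x$ has finitely many ones, and by Step 1 it has nine. They are of kinds
\[
R,S,L,\quad A,B,C,\quad R,S,L.
\]
The image of a cluster of $x$ has diameter at most $34r$. So each of the six outer ones of $x$ is a cluster of its own and is translated by $\delta$.

In a group $R,S,L$, the addresses of the two gaps determine the three arcs. They therefore determine the addresses of the two gaps of the image. This defines a map $\Psi$ from the finite set of pairs of addresses to itself. The outer gaps of $y$ may have any addresses, so $\Psi$ is onto, and hence bijective. By choosing these addresses we can thus force the middle three ones of $x$ to lead from $u$ to $u'$. Replacing the outer parts of $x$ by the loops at $u$ and $u'$ gives a preimage of the prescribed triple in $\dom{Z}(u,u')$. The claim follows.

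\emph{Step 3: the bilinear equation.} Fix $(v,w)\in\Omega$. The shift orbits in $\dom{Z}((v,i),(w,j))$ are indexed by the pairs of gaps $(d_3,d_4)$, except that $(1,1)$ has multiplicity $1-(-1)^{i+j}c_{vw}$. Let $W$ be the distance between the first and the last one of the image of an orbit. By Step 2, for $0<\zeta<1$,
\[
G_{ij}(\zeta):=\sum_{\text{orbits}}\zeta^{W}=\frac{\zeta^2}{(1-\zeta)^2}.
\]
Consequently,
\begin{equation}\label{eq:alt}
\sum_{i,j}(-1)^{i+j}G_{ij}(\zeta)=0.
\end{equation}
We split this sum according to $(d_3,d_4)$ and let $\zeta\uparrow1$.

The finitely many orbits with $d_3,d_4\le4r$ contribute, in the limit, their signed number. This number is $-4c_{vw}$.

For any other pair of gaps, the ones of kinds $A$ and $C$ lie in different clusters. The nodes of layers 3 and 4 record neither $i$ nor $j$. Hence the first one of the image is at $A+\alpha_i$ with $\alpha_i$ independent of $j$, and the last is at $C+\gamma_j$ with $\gamma_j$ independent of $i$. The pair contributes
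\begin{equation}\label{eq:term}
\zeta^{d_3+d_4}\,(\zeta^{-\alpha_0}-\zeta^{-\alpha_1})(\zeta^{\gamma_0}-\zeta^{\gamma_1})
\end{equation}
to~\eqref{eq:alt}. A gap larger than $4r$ affects $\alpha_i$ and $\gamma_j$ only through its residue modulo $m$.

The pairs with exactly one gap larger than $4r$ thus form finitely many geometric series with ratio $\zeta^m$. The product of the two brackets in~\eqref{eq:term} is $O((1-\zeta)^2)$. Their contribution tends to zero.

If both gaps exceed $4r$ and have residues $(s,t)$, then
\[
\alpha_i=\delta\big((v,i)\to(v,s,t)\big),\quad
\gamma_j=\delta\big((w,s,t)\to(w,j)\big).
\]
Put $D_v(s,t):=\alpha_1-\alpha_0$ and $E_w(s,t):=\gamma_0-\gamma_1$. These are integers. The first does not depend on $w$, and the second does not depend on $v$. The sum of~\eqref{eq:term} over the class $(s,t)$ is a power of $\zeta$ times
\[
\frac{(\zeta^{-\alpha_0}-\zeta^{-\alpha_1})(\zeta^{\gamma_0}-\zeta^{\gamma_1})}{(1-\zeta^m)^2}
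\longrightarrow\frac{D_v(s,t)E_w(s,t)}{m^2}.
\]
Altogether,~\eqref{eq:alt} gives
\begin{equation}
c_{vw}=\frac1{4m^2}\sum_{s,t\in\ZZ_m}D_v(s,t)E_w(s,t)
\end{equation}
for all $(v,w)\in\Omega$. The right-hand side is defined for all $v,w$. It is a matrix of rank at most $100$ with entries in $\frac1{400}\ZZ$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:h10}}
By adding variables, write the system using only equations of the forms $z_1=1$, $z_1+z_2=z_3$ and $z_1z_2=z_3$. For each variable $z$ of this system, add variables and equations for $z^2$, $z^4$ and $z^8$. A rational number whose eighth power lies in $\frac1{400}\ZZ$ is an integer. So every solution of the enlarged system in $\frac1{400}\ZZ$ is integral.

We first build a partial matrix $c'$ for rank three. A rational completion of rank at most three assigns vectors in $\mathbb{Q}^3$ to rows and columns, with the entries as inner products. Begin with three rows and three columns that form an identity matrix. After a change of basis, both triples are the standard basis. The coordinates of every further row or column are then entries of the matrix. We may prescribe them as $0$ or $1$, or leave them free, written $*$. We may also prescribe that a row and a column be orthogonal. Add the following rows and columns.
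\begin{itemize}
\item A row $(0,1,1)$ and a column $(0,*,1)$ orthogonal to it. The column must be $(0,-1,1)$.
\item For each variable, a row $(1,*,*)$ orthogonal to this column. It has the form $(1,z,z)$, which defines the value $z$ of the variable.
\item For each variable, columns $(*,1,0)$ and $(*,0,1)$ orthogonal to its row. They must be $(-z,1,0)$ and $(-z,0,1)$.
\end{itemize}
Orthogonality to these last columns copies any variable into the second or third coordinate of a new row with first coordinate $1$. The equations are now expressed as follows.
\begin{itemize}
\item For $z_1=1$, prescribe that coordinate.
\item For $z_1+z_2=z_3$, add a column $(*,1,1)$ orthogonal to rows $(1,z_1,z_2)$ and $(1,z_3,0)$.
\item For $z_1z_2=z_3$, add a column $(0,*,1)$ orthogonal to rows $(1,1,z_1)$ and $(1,z_2,z_3)$.
\end{itemize}
Make $c'$ square by adding zero rows or columns. An integer solution yields vectors in $\ZZ^3$. Conversely, a completion of rank at most three with entries in $\frac1{400}\ZZ$ yields a solution in $\frac1{400}\ZZ$, and hence in $\ZZ$.

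Let $c$ consist of $27$ diagonal copies of $c'$, with all entries outside these blocks prescribed as zero. Every row and column has a prescribed entry. An integer solution yields vectors in $\ZZ^{81}$. In a completion of rank at most $100<4\cdot27$, some diagonal block has rank at most three. If the entries lie in $\frac1{400}\ZZ$, this block yields an integer solution. \hfill$\blacksquare$

\end{document}
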